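# Structural change in nonlinear nonstationary models and Brownian intersection exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a break can be detected and dated in a nonparametric cointegrating regression on a $d$-dimensional random walk. The regression functions are unknown and Lipschitz. The break has at least a fixed mean square size on every cube of a given side, and its date is bounded away from the ends of the sample. For $d\le3$, i.i.d. increments satisfying density and moment conditions, and errors with all moments and with dependence and endogeneity of finite range, we construct a date estimator whose error exceeds $k$ with probability at most $k^{-\zeta_d+o(1)}$, uniformly in the sample size $n$. Here $\zeta_d$ is the Brownian intersection exponent. For Gaussian increments and errors, and a minimal break size that is not too large relative to the Lipschitz constant, we prove matching lower bounds. The minimax error probability of a stability test is $n^{-\zeta_d+o(1)}$. The minimax mean absolute dating error is $n^{3/8+o(1)}$ with two regressors and $n^{1-\zeta_3+o(1)}$ with three. With four or more, no test and no estimator of the break fraction is uniformly consistent.

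## 1. Introduction

A nonparametric cointegrating regression leaves the shape of a long-run relation free, but it still asserts that one relation holds throughout the sample. The estimation theory of Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009) rests on that assertion. So do the specification tests of Gao et al. (2009), Wang and Phillips (2012, 2016) and Dong et al. (2017), which compare a parametric form with a time-invariant alternative. In long economic samples, time invariance is often at least as doubtful as functional form.

Stability is well understood for linear cointegration; see Hansen (1992), Bai, Lumsdaine and Stock (1998) and Kejriwal and Perron (2008). Smoothly changing coefficients are treated by Phillips, Li and Gao (2017) and Liao and Wang (2026). Su and Xiao (2008) and Mohr and Selk (2020) allow unknown regression functions, but their regressors are weakly dependent. We know of no minimax theory for a break in an unknown function of several integrated regressors.

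The difficulty is that a change in an arbitrary function may be visible only where the regressor takes nearly the same value before and after the change. With three integrated regressors the walk is transient, so neither regression function can be estimated consistently at any point. Wang and Phillips (2012) observed that a kernel specification test draws its information from the self-intersections of the regressor, and that it can be analyzed through their local time. We take up that observation. For a break, what matters is the chance that the past and the future of the path *fail* to intersect. This chance is governed by the Brownian intersection exponents $\zeta_1=1$, $\zeta_2=5/8$ and $\zeta_3\in(1/4,1/2)$.

The paper makes two contributions. First, it shows that these exponents are the minimax exponents of the statistical problem. Under the Gaussian conditions of Assumption 4 below, for Lipschitz regression functions and breaks satisfying (2.2), the results are as follows.

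| Regressors | Minimax sum of testing errors | Minimax mean absolute dating error |
|---|---|---|
| $d=1$ | $n^{-1+o(1)}$ | at most $n^{o(1)}$ |
| $d=2$ | $n^{-5/8+o(1)}$ | $n^{3/8+o(1)}$ |
| $d=3$ | $n^{-\zeta_3+o(1)}$ | $n^{1-\zeta_3+o(1)}$ |
| $d\ge4$ | bounded away from zero | of order $n$ |

The upper bounds also hold for non-Gaussian walks and for errors that are endogenous and serially dependent over a finite range. For $d\le3$ the dating error is $O_P(1)$, although its mean diverges when $d=2,3$.

Second, we obtain the polynomial order of the probability that a walk has few near-intersections across a given date. This complements the weak convergence theory of Wang and Phillips (2012), which describes the typical number of intersections of a scalar process.

Section 2 gives the model and the statistics, and Section 3 the main results. Section 4 states the intersection theory. Sections 5 and 6 contain the proofs.

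## 2. Model and assumptions

We observe $(x_t,y_t)$, $1\le t\le n$, from

$$
y_t=f_1(x_t)\mathbf 1(t\le\tau)+f_2(x_t)\mathbf 1(t>\tau)+u_t,\qquad x_t=\eta_1+\dots+\eta_t\in\mathbb R^d. \tag{2.1}
$$

Fix $\kappa\in(0,1/2)$ and $A,\delta>0$. Let $D_n$ be the set of integers in $[\kappa n,(1-\kappa)n]$, and put $\Delta=f_2-f_1$. The null hypothesis is $H_0:\Delta=0$. The alternative $H_1$ is that $\tau\in D_n$ and

$$
A^{-d}\int_{z+[0,A]^d}\Delta^2(x)\,dx\ge\delta^2\qquad\text{for every }z\in\mathbb R^d. \tag{2.2}
$$

Fix an integer $m\ge1$ and a bandwidth $h>0$. Call $t$ a *pause* if $|\eta_j|\le h$ whenever $|j-t|\le2m$. A *window* at $(a,k)$ is a pair of integer intervals

$$
I\subset(a-k+2m,\;a-2m],\qquad J\subset(a+2m,\;a+k-2m].
$$

A *match* is a pair of pauses $(s,t)\in I\times J$ with $|x_s-x_t|\le h$. Let $N$ be the number of matches and $r$ the largest number of matches that share one date. Define

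$$
U=\sum_{\text{matches}}(y_t-y_s)(y_{t+m}-y_{s+m}),\qquad Z(I,J)=\frac{U-\delta^2N/8}{\sqrt{rN}}, \tag{2.3}
$$

with $Z(I,J)=0$ if $N=0$. Let $Z(a,k)$ be the maximum over the windows at $(a,k)$, or zero if there are none.

The statistic $U$ is a kernel-weighted sum over intersections of the past and future of $a$. Differencing removes the unknown function. Using two readings from each pause removes the error variance, and restricting to pauses controls the endogeneity bias.

To estimate $\tau$, we compare dates in pairs, in the manner of the Le Cam–Birgé construction of estimators from tests [Birgé (2006)]. For distinct $a,a'\in D_n$, let $k$ be the largest power of two not exceeding $\min(|a-a'|,\kappa n/2)$. Say that $a'$ *beats* $a$ if $Z(a',k)\ge Z(a,k)$. Let $\lambda(a)$ be the largest distance from $a$ to a date that beats it, or zero if there is none. The estimator $\hat\tau$ is the smallest minimizer of $\lambda$ on $D_n$.

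**Assumption 1.** The $\eta_t$, $t\in\mathbb Z$, are i.i.d., with mean zero, identity covariance, a bounded density and finite moments of all orders. Their support contains the origin.

**Assumption 2.** For some $q\ge0$, $u_t=\mu(\eta_{t-q},\dots,\eta_{t+q})+e_t$, where $\mu$ is continuous at the origin. Conditionally on $\eta=\{\eta_t\}$, the $e_t$ are centered and $q$-dependent, and $E(|e_t|^p\mid\eta)\le C_p$ for every $p\ge1$, with nonrandom $C_p$.

**Assumption 3.** (i) $f_1$ and $f_2$ are Lipschitz with constant $L$.

(ii) $m>q$ and $b:=(2m+1)Lh+2\omega(h)\le\delta/8$, where $\omega(h)$ is the supremum of $|\mu(z)-\mu(0)|$ over arguments whose $2q+1$ components have modulus at most $h$.

The next assumption is used only for lower bounds.

**Assumption 4.** The $\eta_t$ are i.i.d. $N(0,I_d)$. The $u_t$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$, and are independent of $\eta$. Also $\delta\le LA/(d+1)$.

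Condition (2.2) covers changes of intercept, changes of slope and oscillating changes. It prevents a break from escaping detection merely because it lies in a region that the walk does not visit.

Assumption 2 allows serial correlation, bounded conditional heteroskedasticity, and correlation of $u_t$ with past, current and future increments. Assumption 3(ii) holds for every sufficiently small fixed $h$. The last condition in Assumption 4 ensures that $H_1$ contains changes that oscillate on the scale $A$. Linear process increments and near unit roots, both of which Wang and Phillips (2012) permit, are not covered.

## 3. Main results on structural change

Let $B,B'$ be independent Brownian motions in $\mathbb R^d$, $d\le3$, and let $T_R,T'_R$ be their exit times from the ball of radius $R$. Put

$$
\Pi(t)=P\big(B[0,t]\cap B'[0,t]=\emptyset\big)\quad\text{when }|B_0-B_0'|=1,
$$

$$
Q(R)=\sup_{|B_0|=|B_0'|=1}P\big(B[0,T_R]\cap B'[0,T'_R]=\emptyset\big).
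$$

We use the known facts that, as $t,R\to\infty$,

$$
\Pi(t)=t^{-\zeta_d+o(1)},\qquad Q(R)=R^{-2\zeta_d+o(1)}. \tag{3.1}
$$

For $d=1$ these are gambler's ruin estimates, with $\zeta_1=1$. For $d=2,3$, see Burdzy and Lawler (1990) and Lawler (1996a). Lawler, Schramm and Werner (2001) proved that $\zeta_2=5/8$. The value of $\zeta_3$ is unknown. It lies in $(1/4,1/2)$, and simulations suggest about $0.29$ [Lawler and Vermesi (2012)]. We often write $\zeta$ for $\zeta_d$.

**Theorem 3.1.** *Let $d\le3$, let Assumptions 1–3 hold, and let $\varepsilon>0$. The following bounds hold for all large $n$, with constants that do not depend on $n,f_1,f_2,\tau$.*

*(i) Under $H_1$, for every $k\ge1$,*

$$
P(|\hat\tau-\tau|>k)\le Ck^{-\zeta_d+\varepsilon}. \tag{3.2}
$$

*(ii) Let $k_n=\lfloor\kappa n/2\rfloor$. For every sufficiently small $\gamma>0$, the test that rejects when $\max_{a\in D_n}Z(a,k_n)>k_n^\gamma$ has size at most $Cn^{-9}$ and type II error at most $Cn^{-\zeta_d+\varepsilon}$.*

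Thus $\hat\tau-\tau=O_P(1)$, which is the order obtained for a fixed break in a stationary parametric regression [Bai (1997)]. This holds even for $d=3$, where $f_1$ and $f_2$ cannot be estimated.

For the converse, define

$$
\mathcal E_n=\inf_{\text{tests}}\Big\{\sup_{H_0}P(\text{reject})+\sup_{H_1}P(\text{accept})\Big\},
$$

$$
\pi_n(k)=\inf_{\tilde\tau}\sup_{H_1}P(|\tilde\tau-\tau|>k),\qquad R_n(p)=\inf_{\tilde\tau}\sup_{H_1}E|\tilde\tau-\tau|^p.
$$

The suprema run over functions satisfying Assumption 3(i). The procedures may use the laws of $\eta$ and $u$.

**Theorem 3.2.** *Let Assumption 4 hold.*

*(i) If $d\le3$, then $\mathcal E_n\ge n^{-\zeta_d-o(1)}$.*

*(ii) For all $\beta,\varepsilon>0$ there is $k_0$ such that, whenever $k_0\le k\le n^{1-\beta}$,*

$$
\pi_n(k)\ge
\begin{cases}
k^{-5/8-\varepsilon}(\log n)^{-2},&d=2,\\
k^{-\zeta_3-\varepsilon},&d=3.
\end{cases}
$$

**Corollary 3.1.** *Under Assumption 4, $\mathcal E_n=n^{-\zeta_d+o(1)}$ for $d\le3$. For $d=2,3$,*

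$$
R_n(p)=n^{p-\zeta_d+o(1)}\quad(p\ge\zeta_d),\qquad R_n(p)=O(1)\quad(0<p<\zeta_d).
$$

*For $d=1$, $R_n(1)\le n^{o(1)}$.*

The corollary follows by summing (3.2) and by taking $k=\lfloor n^{1-\beta}\rfloor$ in Theorem 3.2 with $\beta$ small. With two regressors the minimax mean squared error is therefore $n^{11/8+o(1)}$. The mean absolute error has the same exponent, $1-\zeta_d$, as the expected number of cut times of a simple random walk [Lawler (1996b)].

With three regressors the exponent also appears at fixed confidence levels. For all large $n$, the shortest fixed-length interval with uniform coverage $1-\alpha$ has length $\alpha^{-1/\zeta_3+o(1)}$ as $\alpha\to0$.

**Theorem 3.3.** *Let $d\ge4$ and let Assumption 4 hold. There is $c>0$ such that $\mathcal E_n\ge c$ and $\pi_n(cn)\ge c$ for all large $n$.*

The result holds however small $\sigma$ may be. In dimension four, the expected number of near-intersections across a given date is of order $\log n$. The proof shows that this evidence does not suffice to search over the unknown date.

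The lower bounds use a function with independent random signs on disjoint cells, as is customary in nonparametric testing [Ingster and Suslina (2003)]. The break reverses every sign, and the reversal leaves no trace unless some cell is visited on both sides of it. Path intersections play related roles in the ergodic theory of random walk in random scenery [den Hollander and Steif (1997)] and in the detection of a hidden path [Arias-Castro et al. (2008)].

We do not determine the $n^{o(1)}$ factors or give critical values for a prescribed level.

## 4. Intersections across a given date

This section concerns only the regressor and can be read on its own. Let $\Phi$ be the class of measurable $\phi:\mathbb R^d\to[0,\bar\phi]$ whose average over every cube $z+[0,A]^d$ is at least $\delta^2$. Here $\bar\phi\ge\delta^2$ is a fixed constant.

**Theorem 4.1.** *Let $d\le3$, let Assumption 1 hold, and fix $m,h$. For every $\varepsilon>0$ there are $\gamma,C>0$ with the following property. For all $\phi\in\Phi$ and $a\ge2k$, with probability at least $1-Ck^{-\zeta_d+\varepsilon}$ some window at $(a,k)$ satisfies*

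$$
N\ge k^\gamma r>0,\qquad\sum_{\text{matches}}\phi(x_t)\ge\delta^2N/2. \tag{4.1}
$$

The proof adapts the subadditivity argument over annuli that defines $\zeta_d$. The closest earlier results are the invariance principle for nonintersection exponents of Burdzy and Lawler (1990) and the lower tail of Brownian intersection local time in Klenke and Mörters (2005).

For the next two results, let $x_t=B(t)$ for a standard Brownian motion $B$. Partition $\mathbb R^d$ into cubes of side $A$, called *cells*, and translate the partition by an independent vector uniform on $[0,A]^d$. Seen from any $x_a$, the partition is again uniformly translated and independent of the increments. Define

$$
M(a)=\sum_{\text{cells}}\min\{\text{visits at dates }1,\dots,a;\ \text{visits at dates }a+1,\dots,n\}.
$$

Call $a$ a *cut date* if $B[0,a]\cap B[a+1,n+1]=\emptyset$.

**Theorem 4.2.** *Let $d\le3$ and $\varepsilon>0$. Uniformly in $a,a'\in[n/3,2n/3]$ with $|a-a'|\le n/10$,*

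$$
P\big(a\text{ is a cut date},\ M(a)\le\varepsilon\log n\big)\ge n^{-\zeta_d-o(1)}, \tag{4.2}
$$

$$
P(a\text{ and }a'\text{ are cut dates})\le n^{-\zeta_d+o(1)}(1+|a-a'|)^{-\zeta_d}. \tag{4.3}
$$

**Theorem 4.3.** *Let $d\ge4$. There is $K_0=K_0(A,d)$ with the following property. For each $\theta\in(0,1)$ there is $p_0>0$ such that, with $w=\lfloor n^\theta\rfloor$, for large $n$ and every $a\in D_n$, the following event has probability at least $p_0$:*

- *$M(a)\le K_0\log w$;*
- *every cell visited on both sides of $a$ is visited only at dates $t$ with $|t-a|<w$.*

We call $a$ *isolated* when this event occurs. Theorem 4.3 rests on the logarithmic intersection estimates that are classical for simple random walk in dimension four [Lawler (1991)]. We prove the version needed here.

## 5. Proofs of Theorems 3.1–3.3

Two propositions are needed. Constants $C,c>0$ may change from line to line.

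**Proposition 5.1.** *Let Assumptions 1–3 hold, with $a\in D_n$ and $k\le\kappa n/2$.*

*(i) If $(a-k,a+k]$ lies in a single regime, then $P(Z(a,k)>k^\gamma)\le Ck^{-10}$ for each $\gamma>0$.*

*(ii) If $d\le3$ and $H_1$ holds, then for each $\varepsilon>0$ and all sufficiently small $\gamma>0$,*

$$
P(Z(\tau,k)\le k^\gamma)\le Ck^{-\zeta+\varepsilon}.
$$

*Proof.* Condition on $\eta$ and fix a window. Put $\Delta_t=0$ in case (i) and $\Delta_t=\Delta(x_t)$ in case (ii), and let $G=\sum_{\text{matches}}\Delta_t^2$.

For a match, the conditional means of $y_t-y_s$ and $y_{t+m}-y_{s+m}$ are both within $b$ of $\Delta_t$. The four dates are more than $q$ apart, so the two differences are conditionally uncorrelated. Hence

$$
E(U\mid\eta)\le b^2N\ \text{ in case (i)},\qquad E(U\mid\eta)\ge\tfrac34G-5b^2N\ \text{ in case (ii)}. \tag{5.1}
$$

We claim that, for every $p\ge2$, the conditional $L^p$ norm satisfies

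$$
\|U-E(U\mid\eta)\|_p\le C_p\sqrt{r(G+N)}. \tag{5.2}
$$

For centered, finitely dependent variables $\xi_t$ with bounded $p$th moments, $\|\sum c_t\xi_t\|_p\le C(\sum c_t^2)^{1/2}$. This follows from the Marcinkiewicz–Zygmund inequality applied on residue classes. The expansion of $U-E(U\mid\eta)$ has three kinds of terms.

- Terms linear in $e$ have $\sum c_t^2\le Cr(G+N)$, by Cauchy–Schwarz.
- The terms in $e_te_{t+m}$ and $e_se_{s+m}$ have $\sum c_t^2\le rN$.
- The remaining terms are bilinear in two independent groups of errors, one on each side of $a$. Applying the inequality to each group in turn bounds their norm by $C\sqrt N$.

This proves (5.2). In case (i), $b^2<\delta^2/8$ and there are at most $k^4$ windows. Markov's inequality with large $p$ gives the result.

In case (ii), put $\bar\phi=(\delta+2LA\sqrt d)^2$ and $\phi=\min(\Delta^2,\bar\phi)$. If the truncation is active somewhere in a cube, then $|\Delta|\ge\delta$ throughout that cube. Thus $\phi\in\Phi$.

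By Theorem 4.1, outside an event of probability $Ck^{-\zeta+\varepsilon}$, we can choose a window, as a function of $\eta$, with $G\ge\delta^2N/2$ and $N\ge k^{\gamma_1}r>0$ for some $\gamma_1>0$. By (5.1), $E(U\mid\eta)-\delta^2N/8\ge G/3$. By (5.2), except with conditional probability $Ck^{-10}$,

$$
Z(I,J)\ge\frac{G}{6\sqrt{rN}}\ge\frac{\delta^2k^{\gamma_1/2}}{12}.
$$

This exceeds $k^\gamma$ when $\gamma\le\gamma_1/4$ and $k$ is large. ∎

We next construct the prior. Using the cells of Section 4, set

$$
f(x)=\epsilon_{\mathcal C}\,L\,\operatorname{dist}(x,\partial\mathcal C)\quad\text{for }x\text{ in the cell }\mathcal C,
$$

where the $\epsilon_{\mathcal C}$ are independent fair signs. This function is Lipschitz with constant $L$, and $|f|\le LA/2$. The average of $4f^2$ over any cube $z+[0,A]^d$ is $2L^2A^2/\{(d+1)(d+2)\}$, which is at least $\delta^2$ under Assumption 4.

Let $P_a$ be the model with $f_1=f$, $f_2=-f$ and $\tau=a$, averaged over $f$. For $a\in D_n$ it is a mixture of members of $H_1$, while $P_n$ is a mixture of members of $H_0$. Write $P_a^x$ for the law of $y$ given the path and the partition. For $a<a'$, define

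$$
M(a,a')=M(a',a)=\sum_{\text{cells}}\min\{\text{visits at dates in }(a,a'];\ \text{all other visits}\}.
$$

In particular, $M(a,n)=M(a)$.

**Proposition 5.2.** *Let Assumption 4 hold, and put $C_0=L^2A^2/\sigma^2$. For all distinct $a,a'$ and every event $F$,*

$$
\int\frac{(dP_{a'}^x)^2}{dP_a^x}\le e^{C_0M(a,a')},\qquad P_a^x(F)\ge P_{a'}^x(F)^2\,e^{-C_0M(a,a')}. \tag{5.3}
$$

*Under $P_n^x$, observations in different cells are independent. The ratio $dP_a^x/dP_n^x$ depends only on cells visited on both sides of $a$.*

*Proof.* Within a cell, the sign is symmetric. Reversing the means of one group of visits therefore gives the same mixture as reversing the means of all the other visits. Reverse the smaller group in each cell.

This couples the two mixtures so that their mean vectors differ by squared length at most $L^2A^2M(a,a')$. The Gaussian shift formula and the joint convexity of $(u,v)\mapsto u^2/v$ give the first inequality. Cauchy–Schwarz gives the second. The last two assertions follow from the independence and symmetry of the signs. ∎

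### 5.1. Proof of Theorem 3.1

We may assume $\varepsilon<\zeta$ and $k\le n$. Of any two dates, at least one beats the other. Hence

$$
|\hat\tau-\tau|\le\max\{\lambda(\hat\tau),\lambda(\tau)\}=\lambda(\tau).
$$

If $\lambda(\tau)>k$, some $a$ beats $\tau$ at a dyadic scale $j\ge\kappa k/4$. At most $Cj$ dates are compared with $\tau$ at scale $j$. For each of them, $(a-j,a+j]$ lies in a single regime. Proposition 5.1 gives

$$
P(\lambda(\tau)>k)\le C\sum_{\text{dyadic }j\ge\kappa k/4}\big(j^{-\zeta+\varepsilon}+j^{-9}\big)\le Ck^{-\zeta+\varepsilon}.
$$

Part (ii) follows from the same proposition at scale $k_n$, with a union bound over $D_n$ under $H_0$. ∎

### 5.2. Proof of Theorem 3.2

For (i), take $a=\lfloor n/2\rfloor$. By (5.3), every test satisfies

$$
P_n^x(\text{reject})+P_a^x(\text{accept})\ge\tfrac14e^{-C_0M(a)}.
$$

Taking expectations and using (4.2) gives $\mathcal E_n\ge n^{-\zeta-C_0\varepsilon-o(1)}$ for every $\varepsilon>0$.

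For (ii), fix a small $\varepsilon\in(0,1/20)$ and put

$$
K=\lceil k^{1+5\varepsilon}\rceil,\qquad\ell=\lceil K^{1+\varepsilon}\rceil,\qquad\varrho=K^{1/2+\varepsilon/10}.
$$

If $\varepsilon$ is small relative to $\beta$ and $k$ is large, a time block $[t_0,t_0+\ell+1]$ fits inside $[\kappa n,(1-\kappa)n]$. We apply Theorem 4.2 to this block, computing cut dates and $M(a)$ within it. Below, $o(1)$ refers to $k\to\infty$ and does not depend on $n$.

Let $S$ consist of $K$ consecutive dates at the center of the block, and fix $t_1\in S$. Let $H$ be the set of cut dates $a\in S$ with $M(a)\le\varepsilon\log\ell$. Let $V$ be the largest number of cut dates of $S$ in an interval of length $2k$. Define two events.

- $F_1$: we have $|x_t-x_{t_1}|\le\varrho$ for all $t\in S$, and the positions at both ends of the block are at distance at least $3\varrho$ from $x_{t_1}$.
- $F_2$: at times in $[0,n]$ outside the block, $B$ stays at distance greater than $2\varrho$ from $x_{t_1}$.

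*There are many dates in $H$.* If $a\in S$ is a cut date, then $B[a-K,a]$ and $B[a+1,a+1+K]$ are disjoint. By (3.1) and scaling, this has probability $K^{-\zeta+o(1)}$.

Given the increments within time $2K+1$ of $t_1$, either end of the block falls within $3\varrho$ of $x_{t_1}$ with probability at most $C(\varrho/\sqrt\ell)^d\le CK^{-0.8\varepsilon}$. The first requirement of $F_1$ fails with superpolynomially small probability. Since $\zeta\le5/8<0.8$, (4.2) yields

$$
E\big[|H|\mathbf 1_{F_1}\big]\ge K^{1-\zeta(1+\varepsilon)-o(1)}. \tag{5.4}
$$

*These dates are not concentrated.* The number $V^2$ is at most the number of ordered pairs of cut dates in $S$ within distance $2k$. By (4.3), $EV\le(Kk)^{(1-\zeta)/2+o(1)}$. This is negligible compared with (5.4), because

$$
\frac{5\varepsilon(1-\zeta)}{2(1+5\varepsilon)}>\zeta\varepsilon.
$$

*The rest of the path can stay away.* Given the increments in the block, the reversed past and the future are independent Brownian motions. In dimension three, a motion started at radius at least $3\varrho$ never reaches radius $2\varrho$ with probability at least $1/3$.

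In dimension two, a motion started at radius $3\varrho$ reaches radius $n$ before radius $2\varrho$ with probability at least $c/\log n$. It travels that far within time $n$ only with exponentially small probability. Starting farther out can only help, by the strong Markov property. Thus, on $F_1$, the conditional probability of $F_2$ is at least $\chi_n$, where $\chi_n=c$ for $d=3$ and $\chi_n=c/\log^2n$ for $d=2$.

*Comparison of dates.* On $F_1\cap F_2$, no cell visited during $S$ is visited outside the block. For $a,a_0\in H$, only such cells contribute to $M(a,a_0)$. The contribution of each is at most the sum of its contributions to $M(a)$ and $M(a_0)$, by the triangle inequality for sign patterns modulo a common reversal. Therefore $M(a,a_0)\le2\varepsilon\log\ell$.

Fix $a_0\in H$ and an estimator $\tilde\tau$. Since $\sum_{a\in H}P_{a_0}^x(|\tilde\tau-a|\le k)\le V$, at most $2V$ terms in this sum are at least $1/2$. Apply (5.3) to the other dates and take expectations:

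$$
\frac1K\sum_{a\in S}P_a(|\tilde\tau-a|>k)
\ge\frac{\chi_n\ell^{-2C_0\varepsilon}}{4K}\Big(E\big[|H|\mathbf 1_{F_1}\big]-2EV\Big)
\ge\chi_nk^{-\zeta-C\varepsilon}.
$$

Here $C$ does not depend on $\varepsilon$. Since $\varepsilon$ can be arbitrarily small, (ii) follows. ∎

### 5.3. Proof of Theorem 3.3

Choose $\theta$ with $(C_0K_0+1)\theta<1$. Give $\tau$ the uniform prior on the multiples of $2w$ in $D_n$. Their number $n_0$ is of order $n^{1-\theta}$. By Theorem 4.3, with probability at least $p_0/2$, at least $p_0n_0/2$ of them are isolated. Condition on such a path and partition.

For distinct isolated candidates $a$, the ratios $dP_a^x/dP_n^x$ involve disjoint sets of cells. They are therefore independent under $P_n^x$. Each has mean one and second moment at most $n^{C_0K_0\theta}$.

Consequently, the average of $P_a^x$ over any $cn_0$ or more isolated candidates has chi-square distance $O(n^{C_0K_0\theta}/n_0)=o(1)$ from $P_n^x$. Using all the isolated candidates gives $\mathcal E_n\ge p_0^2/4-o(1)$.

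The earliest third and the latest third of the isolated candidates are separated by more than $2cn$, for some $c>0$. For one of these two groups, $\tilde\tau$ is farther than $cn$ from all its members with $P_n^x$-probability at least $1/2$. The mixture over that group is within $o(1)$ of $P_n^x$ in total variation. Hence $\pi_n(cn)\ge p_0^2/24-o(1)$. ∎

## 6. Proofs of Theorems 4.1–4.3

For $d\le3$, let $\Gamma(ds\,dt)=\delta_0(B_s-B'_t)\,ds\,dt$ be the intersection local time of two independent Brownian motions. On bounded rectangles it is the $L^2$ limit of the integrals with a mollified Dirac function. Its first two moments are the corresponding integrals of Gaussian densities, and it is carried by $\{B_s=B'_t\}$ [Chen (2010), Chapter 2].

**Lemma 6.1.** *In any dimension there is $M_0$ with the following property. Let $I_0\supset\dots\supset I_j$ be intervals, each the left or right half of its predecessor. Put $o_i=|I_i|^{-1/2}\operatorname{diam}B(I_i)$. Then*

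$$
P\Big(\sum_{i\le j}o_i>M_0(j+1)\Big)\le4^{-j}.
$$

*Proof.* The intervals $I_i'=I_i\setminus I_{i+1}$, $i<j$, and $I_j'=I_j$ are disjoint. The variables $v_i=|I_i|^{-1/2}\operatorname{diam}B(I_i')$ are therefore independent, with uniformly bounded exponential moments. Moreover $o_i\le\sum_{l\ge i}2^{(i-l)/2}v_l$, so $\sum o_i\le4\sum v_i$. Apply Chernoff's bound. ∎

**Lemma 6.2.** *Let $d\le3$.*

*(i) Two independent Brownian bridges of unit duration, whose four endpoints are within distance $D$ of one another, have positive intersection local time with probability at least $c(D)>0$.*

*(ii) Almost surely, every $(s,t)\in[0,\infty)^2$ with $B_s=B'_t$ belongs to the support of $\Gamma$.*

Part (ii) is known. We include a proof for completeness.

*Proof.* For free motions started within distance $D$, the variable $\Gamma([0,1/2]^2)$ has mean bounded below and second moment bounded above. It is therefore positive with probability bounded below. This remains true if both displacements at time $1/2$ are required to be at most a large constant. On that event, the density of the bridges relative to the free motions on $[0,1/2]$ is bounded below. This proves (i).

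For (ii), apply Lemma 6.1 to the $2^j$ dyadic chains in each unit interval, and use Borel–Cantelli. Almost surely, for every $(s,t)$, there are infinitely many levels $i$ at which the dyadic intervals containing $s$ and $t$ have images whose diameters sum to at most $3M_02^{-i/2}$. If $B_s=B'_t$, the four endpoint values are then within that distance of one another.

Let $\mathcal G_i$ be generated by the paths at the times $2^{-i}\mathbb Z_+$. Let $O$ be a relatively open rational rectangle. On the event that $O$ contains an intersection, part (i) and scaling give $P(\Gamma(O)>0\mid\mathcal G_i)\ge c(3M_0)$ infinitely often. Lévy's zero–one law gives $\Gamma(O)>0$ almost surely on that event. There are only countably many such rectangles. ∎

**Lemma 6.3.** *Let $d\le3$, let Assumption 1 hold, and fix $R>1$. Let $X,X'$ be independent walks with steps distributed as $-\eta_1$ and $\eta_1$. Start them at moduli in $[\rho,\rho+\sqrt\rho]$, and stop each when its modulus first reaches $2R\rho$. Define pauses and matches as in Section 2, using only steps taken by these stopped walks.*

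*As $\rho\to\infty$, uniformly in the starting points and $\phi\in\Phi$, with probability at least $1-Q(R)-o(1)$ some pair of time intervals has*

$$
N\ge\rho^{1/2}r>0,\qquad\sum_{\text{matches}}\phi(X'_t)\ge\delta^2N/2.
$$

*Proof.* Put $\ell=\rho^2$. It suffices to consider a sequence along which the rescaled starting points converge and

$$
g_\ell(z)=\phi(\rho z)\mathbf 1(|z|\le2R)
$$

converges weak-$*$ in $L^\infty$ to some $g$. The cube condition implies $g\ge\delta^2$ almost everywhere on the ball.

For a compact rational rectangle $I\times J\subset(0,\infty)^2$ and the unstopped walks, put

$$
Y_\ell=\ell^{d/2-2}\sum_{\text{matches in }\ell I\times\ell J}g_\ell(X'_t/\rho),\qquad
Y=c_h\int_{I\times J}g(B'_t)\,\Gamma(ds\,dt).
$$

Here $c_h>0$ is the volume of the ball of radius $h$ multiplied by $P(|\eta_1|\le h)^{2(4m+1)}$. We show that $Y_\ell\Rightarrow Y$ jointly with the rescaled paths.

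Under Assumption 1, the densities of normalized sums converge uniformly to the normal density. In particular, a sum of $j$ steps has density at most $Cj^{-d/2}$. Within the rectangle it follows that

$$
P\big((s,t)\text{ and }(s',t')\text{ are matches}\big)\le C\ell^{-d/2}(1+|s-s'|+|t-t'|)^{-d/2}. \tag{6.1}
$$

To see this, note that the difference of the two intervening increments must have modulus at most $2h$. Given these increments and $X'$, the variable $X_{\min(s,s')}$ still has density at most $C\ell^{-d/2}$.

By (6.1), terms with $|s-s'|\le\epsilon\ell$ or $|t-t'|\le\epsilon\ell$ contribute at most

$$
C\int_0^{2\epsilon}\!\!\int_0^C(u+v)^{-d/2}\,dv\,du
$$

to $EY_\ell^2$ for large $\ell$. This tends to zero with $\epsilon$, because $d\le3$.

For the other terms, condition on the finitely many steps that decide the pauses. On the pause events these steps shift positions by $O(1)$. Apply the local limit theorem to the remaining independent stretches. The weights are supported in a fixed ball, and $g_\ell\otimes g_\ell\to g\otimes g$ weak-$*$. The resulting Riemann sums give $EY_\ell^2\to EY^2$.

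Let $W$ be a bounded continuous function of finitely many coordinates of the two Brownian paths, and let $W_\ell$ be its value at the rescaled walks. The same calculation with one match gives $E(Y_\ell W_\ell)\to E(YW)$. In this calculation, dates within $\epsilon\ell$ of the coordinates of $W$ contribute $O(\epsilon)$. Thus

$$
E(Y_\ell-W_\ell)^2\to E(Y-W)^2.
$$

Such functions $W$ are dense in $L^2$, and the joint convergence follows from Donsker's theorem. The argument applies simultaneously to finitely many rectangles, and also with $\phi$ replaced by $1$.

With probability at least $1-Q(R)$, the limiting paths intersect by their exits from radius $R$. The measure $\Gamma$ gives no mass to the axes. So, by Lemma 6.2(ii), there is then a compact rational rectangle in $(0,\infty)^2$ with positive $\Gamma$-mass that ends strictly before the exits from radius $2R$.

On this rectangle, the limit of $\ell^{d/2-2}N$ is positive, and the limit of the weighted count is at least $\delta^2$ times as large. Restrict to finitely many rectangles, losing arbitrarily little probability, and apply the portmanteau theorem. This gives the required weighted inequality together with $N\ge c\ell^{2-d/2}$.

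Finally, $r$ is at most the largest number of visits that either walk makes, during $C\ell$ steps, to the ball of radius $2h$ around a position it has just reached. By the Markov property, each such count has $p$th moment at most

$$
C_p\Big(\sum_{j\le C\ell}(1+j)^{-d/2}\Big)^p.
$$

A union bound gives $r\le\ell^{(1-d/2)_++1/8}$ with probability tending to one. Hence $N/r\ge c\ell^{3/8}\ge\rho^{1/2}$. ∎

### 6.1. Proof of Theorem 4.1

Put $X_j=x_{a-j}-x_a$ and $X'_j=x_{a+j}-x_a$ for $j\le k$. These are independent walks, but the weight $\phi(x_a+\cdot)$ depends on $X$. We first remove that dependence.

Fix a small $\gamma>0$. We have $x_a=x_{a-k}-X_k$, where $x_{a-k}$ is independent of $(X,X')$ and has density at most $Ca^{-d/2}$. Also, $P(|x_a|>k^\gamma\sqrt a)\le Ck^{-10}$. The probability that no window satisfies (4.1) is therefore at most

$$
Ck^{-10}+Ck^{d\gamma}\sup_zP\big(\text{no window succeeds with weight }\phi(z+\cdot)\big). \tag{6.2}
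$$

The class $\Phi$ is invariant under translation, so it remains to treat a fixed weight.

Let $\rho_j=k^\gamma(2R)^j$, and let $j_*$ be the largest index with $\rho_{j_*}\le k^{1/2-\gamma}$. Extend the walks beyond time $k$. Except with probability $Ck^{-10}$, the following two statements hold.

- The first $k$ steps of both walks have modulus at most $k^{\gamma/2}$. This follows from the moment condition.
- Both walks reach radius $\rho_{j_*}$ within $k$ steps. Indeed, each block of $\lceil\rho_{j_*}^2\rceil$ steps leaves the ball with probability bounded below.

Apply Lemma 6.3 to the parts of the walks between their first passages of radii $\rho_j$ and $\rho_{j+1}$. Condition on the history at the earlier passages. Whenever the overshoots are at most $k^{\gamma/2}$, the conditional probability of failure is at most $2Q(R)$ for large $k$. Any success gives a window with $N\ge k^{\gamma/2}r>0$ and the required weighted count.

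By the strong Markov property, the supremum in (6.2) is at most $Ck^{-10}+(2Q(R))^{j_*}$. We have

$$
j_*\ge(1/2-2\gamma)\frac{\log k}{\log2R}-1.
$$

By (3.1), taking $R$ large and $\gamma$ small makes (6.2) at most $Ck^{-\zeta+\varepsilon}$. Rename $\gamma/2$ as $\gamma$. ∎

### 6.2. Proof of Theorem 4.2

The reversed path from $B(a)$ and the forward path from $B(a+1)$ are independent Brownian motions whose initial distance is $|\eta_{a+1}|$. Scaling gives

$$
P(a\text{ is a cut date})\ge P(|\eta_1|\ge1)\,\Pi(n)=n^{-\zeta-o(1)}. \tag{6.3}
$$

To prove (4.2), we show that cut dates with $M(a)>\varepsilon\log n$ have probability of smaller order.

In each cell, pair the $i$th visit after $a$ with the $i$th visit counted backward from $a$, whenever both exist. This produces $M(a)$ disjoint pairs $(s,t)$, each with $|x_s-x_t|\le A\sqrt d$.

Given the past and the partition, whether $t$ is paired is decided by the path up to $t$. The steps $\eta_{t+1}$ following successive paired dates are therefore i.i.d. standard normal. The probability that there are $j$ pairs and at least a quarter of these steps exceed $D$ in modulus is at most $2^jP(|\eta_1|>D)^{j/4}$. The same bound holds for the steps $\eta_s$, by reversing time and conditioning on the future and on the partition as seen from $x_a$.

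Choose $D=D(\varepsilon)$ large. Outside an event of probability $2n^{-10}$, the inequality $M(a)>\varepsilon\log n$ then implies that at least half of the pairs satisfy $|\eta_s|,|\eta_{t+1}|\le D$.

Given the partition and the values of $B$ at integer times, the bridges on $[s-1,s]$ and $[t,t+1]$ are independent across pairs. Each such pair of bridges intersects with probability bounded below, by Lemma 6.2(i). Thus the conditional probability of a cut at $a$ is at most $n^{-c_1}$, for some $c_1=c_1(\varepsilon)>0$.

Now apply Theorem 4.1 with $k=\lfloor n/6\rfloor$, constant $\phi$, and $c_1/2$ in place of $\varepsilon$. When (4.1) holds, a greedy selection gives at least $k^\gamma/2$ disjoint matches. Their adjacent steps are at most $h$. The same bridge argument bounds the conditional probability of a cut by $e^{-ck^\gamma}$. Using the first bridge bound on the exceptional event of Theorem 4.1, we obtain

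$$
P\big(a\text{ is a cut date},\ M(a)>\varepsilon\log n\big)\le2n^{-10}+e^{-ck^\gamma}+Cn^{-\zeta+c_1/2}n^{-c_1}.
$$

Together with (6.3), this proves (4.2).

For (4.3), let $g=a'-a\ge2$. If both dates are cut dates, three pairs of paths are disjoint:

1. $B[a-g/4,a]$ and $B[a+1,a+1+g/4]$;
2. the corresponding pair at $a'$;
3. $B[0,a-g]$ and $B[a'+1+g,n+1]$.

The first two events are independent. By (3.1) and scaling, each has probability at most $Cg^{-\zeta+\epsilon}$, for any small $\epsilon>0$.

Condition on the increments in $[a-g,a'+1+g]$. Apart from an event of superpolynomially small probability, the paths in the third pair start at squared distance at most $gn^\epsilon$. They run for time at least $n/5$. Their conditional probability of being disjoint is at most $C(gn^{\epsilon-1})^{\zeta-\epsilon}$.

Multiplying the three bounds and letting $\epsilon\downarrow0$ proves (4.3). The cases $g\le1$ follow directly from (3.1). ∎

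### 6.3. Proof of Theorem 4.3

Project the reversed and forward walks from $a$ onto their first four coordinates, obtaining $X,X'$. Call $(i,j)$ *near* if $|X_i-X'_j|\le A\sqrt d$. Visits to one cell from opposite sides of $a$ form a near pair. For arbitrary starting points,

$$
P\big((i,j)\text{ is near}\big)\le C(i+j)^{-2}. \tag{6.4}
$$

We first show that, for arbitrary starting points and $T\ge2$,

$$
P\big(\text{some near pair has }T<\max(i,j)\le2T\big)\le C/\log T. \tag{6.5}
$$

Apply Lemma 6.1 to the intervals $[i,i+2^v]$, $0\le v\le\log_2T$. Except with probability $C/T$, for every $i\le2T$ at least half of these scales satisfy

$$
\max_{l\le2^v}|X_{i+l}-X_i|\le2M_02^{v/2}.
$$

Condition on such a path $X$. Stop $X'$ at the first $j$ that belongs to a near pair $(i,j)$ in the range of (6.5). At each scale $v\ge1$ satisfying the last display, every pair $(i+l,j+l')$ with $l,l'\in(2^{v-1},2^v]$ is near with conditional probability at least $c4^{-v}$.

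The conditional expected number of near pairs with $T<\max(i,j)\le3T$ is therefore at least $c\log T$. Its unconditional expectation is bounded, by (6.4). This proves (6.5). Summing over dyadic ranges gives

$$
P\big(\text{some near pair has }T<\max(i,j)\le T'\big)\le\frac{C\{1+\log(T'/T)\}}{\log T}. \tag{6.6}
$$

By (6.4) and Markov's inequality, there is $K_0$ such that, with probability at least $1/2$, at most $K_0\log w$ near pairs have $\max(i,j)<w$.

Set $w_0=w$ and $w_{l+1}=\lceil w_l^{1+\beta}\rceil$, where $\beta>0$ is a small constant. Choose $l_*$, depending only on $\theta$ and $\beta$, such that $w_{l_*}>n$ for large $n$. Let $F_l$ be the event that no near pair has both indices in $[w_l,w_{l+1}]$ and its larger index above $2w_l$.

By (6.6), applied to the walks restarted at $w_l$, the conditional probability of $F_l$ given the preceding history is at least $1/2$. Hence the bound on the count and all the events $F_0,\dots,F_{l_*-1}$ hold together with probability at least $2^{-l_*-1}$.

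On this event, any remaining near pair with $w\le\max(i,j)\le n$ has, for some $l$, one of two forms:

- $w_l\le\max(i,j)\le w_l\log n$;
- $\min(i,j)<w_l$ and $\max(i,j)>w_l\log n$.

The first form occurs with probability $O(\log\log n/\log n)$, by (6.6). The second occurs with probability $O(1/\log n)$, by (6.4).

Thus, with probability at least $p_0=2^{-l_*-2}$, all near pairs in the sample have both indices below $w$, and there are at most $K_0\log w$ of them. Since $M(a)$ is at most the number of near pairs, $a$ is then isolated. ∎
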